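# Matching upper and lower bounds for updating KKT systems of optimal control on horizons and scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Active set methods for optimal control modify one node of a block structured KKT system at a time. We determine, up to constant factors and in exact real arithmetic, the cost of processing such modifications and of returning the solution at a requested node. Let the problem have $m$ nodes with $n$ unknowns each, $d$ of them states, arranged in a horizon or in a binary scenario tree of Strahler number $\sigma$. We give a factorization that serves every request in $O(n^2+d^2(\sigma+\log m/\log 2d))$ operations, as long as the KKT matrix is nonsingular. On a horizon of length polynomial in $d$, this is $O(n^2)$. If $d\ge2$, there are at least as many controls as states, and new constraint rows arrive with the requests, we prove a matching unconditional lower bound for every tree. Logarithmic cost is therefore avoidable on horizons and unavoidable on complete binary trees. When all rows are known in advance, the worst-case lower bound persists for polynomial memory and $d\ge(\log m)^\varepsilon$.

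**Keywords** Factorization updates · Active set methods · Tree-sparse optimal control · Lower bounds

**Mathematics Subject Classification** 90C20 · 65F05 · 68Q17 · 93B40

## 1 Introduction

Direct methods for optimal control produce quadratic programs (QPs) with $m$ nodes of $n$ unknowns, in which neighboring nodes are coupled through $d$ states. The nodes form a path in deterministic problems, and a scenario tree in stochastic and robust ones [24]. An active set method adds or deletes a constraint at one node and must then repair its factorization of the KKT matrix.

For a single dense block, the repair takes $O(n^2)$ operations [11]. For a horizon, Kirches, Bock, Schlöder and Sager [14] showed how to do it in $O(mn^2)$ operations without fill-in. The factor $m$ arises because a rank one term travels through all later blocks.

The change itself is described by $O(n)$ numbers. Much of what one asks afterwards is local too: the feedback control for a new initial value, the sign of a multiplier, or the residual of a given constraint. This contribution determines how much work such changes and local questions require, and how that work depends on the length and shape of the horizon.

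### 1.1 Relation to earlier work

Nielsen and Axehill [17] update Riccati factorizations at a cost linear in the index of the modified node. The recent dual active set solver of Zaupa et al. [26] also uses recursions over the horizon.

A logarithmic dependence on $m$ is obtained by eliminating in a balanced order. Davis and Hager [5] showed that a rank one change of a sparse Cholesky factorization affects one path of the elimination tree. Dong et al. [6,7] maintain Cholesky factors and Schur complements on shallow trees, and Pas and Patrinos [19] derive updates for an optimal control solver based on cyclic reduction. These ideas yield the bound $O(n^2+d^2\log m)$, which we regard as known. For dense matrices, Sankowski [22] and van den Brand et al. [3] speed up entry and column changes by delaying them and applying fast matrix multiplication. We use this idea as well.

Lower bounds for dynamic algebraic problems were developed by Reif and Tate [21], Frandsen et al. [8], and Ben-Amram and Galil [2]. Logarithmic and nearly logarithmic bounds for scalar partial sums are due to Pătraşcu and Demaine [20] and to Fredman and Saks [9]. We know of no earlier result that decides whether the logarithm multiplies the cost $d^2$ of a block operation.

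### 1.2 New contributions

We show that the cost of a change or a local query, in exact arithmetic, is of order

$$\mathcal C:=n^2+d^2\left(\sigma+\frac{\log m}{\log 2d}\right). \tag{1}$$

Here $\sigma$ is the Strahler number of the tree. It equals $1$ for a horizon and $\log(m+1)$ for a complete binary tree. Logarithms are to base 2.

The upper bound needs only a nonsingular KKT matrix. On horizons it improves on balanced elimination, and it removes the dependence on $m$ altogether when $m$ is polynomial in $d$. The difficulty is that delayed changes at different nodes interact, and each interaction seems to need its own matrix–vector product. We factorize the inverse of a block tridiagonal matrix so that the interactions between different blocks become diagonal.

The lower bound holds for each individual tree, provided that $n\ge2d\ge4$. It allows unlimited setup time and memory, and uses no complexity conjecture. It shows in particular that updating along a balanced elimination tree is optimal for complete binary scenario trees, even against methods that use fast matrix multiplication.

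The proof for the last term of (1) lets constraint rows arrive with the requests. We also treat the case in which all rows are known at setup. For polynomial memory, a worst-case lower bound then holds with $\log(d\log m)$ in place of $\log 2d$.

These results concern the linear algebra of an active set method under arbitrary sequences of requests. They do not accelerate a ratio test that inspects every node, and they make no claim about rounding errors.

### 1.3 Structure of the paper

Section 2 defines the problem and states the theorems. Section 3 constructs the factorization, and Sect. 4 derives its update procedures. Section 5 proves the lower bounds. Section 6 lists the questions that remain.

## 2 A tree structured quadratic optimal control problem

In this section we fix the problem class, the requests to be served, and the measure of cost.

### 2.1 Equality constrained problem

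Let $\mathcal T$ be a rooted tree with $m$ nodes, each with at most two children. The parent of $i$ is $\pi(i)$. Node $i$ carries $w_i=(x_i,q_i)\in\mathbb R^n$, with states $x_i\in\mathbb R^d$, $d\ge 1$, and controls $q_i\in\mathbb R^{n-d}$.

**Definition 2.1** (*Equality constrained QP on a tree*)

$$
\begin{aligned}
\min_w\quad&\sum_{i}\left(\tfrac12w_i^TH_iw_i+g_i^Tw_i\right)\\
\text{s.t.}\quad&R_iw_i=r_i&&\text{for all nodes } i,\\
&G_iw_{\pi(i)}+P_iw_i=h_i&&\text{for all nodes } i \text{ except the root}.
\end{aligned}\tag{2}
$$

The matrices $H_i$ are symmetric, and $G_i,P_i\in\mathbb R^{d\times n}$. The rows of $R_i$ are the active point constraints and simple bounds of node $i$. The multipliers of the two groups of constraints are $\mu_i$ and $\lambda_i$.

If $\mathcal T$ is a path, (2) is the subproblem studied in [14].

### 2.2 Requests and their cost

**Definition 2.2** (*Update procedure*) An update procedure receives an instance of (2) in a setup phase. It then serves requests of the following kinds, each before it sees the next.

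1. *Active set change:* add a given row to $(R_i,r_i)$, or delete one.
2. *Right-hand side change:* replace $g_i$, $r_i$ or $h_i$.
3. *Matrix change:* add a rank one matrix, given by its factors, to $G_i$, to $P_i$, or symmetrically to $H_i$.
4. *Query:* return the part $(w_i,\mu_i,\lambda_i)$ of the solution of the KKT system.

The KKT matrix is assumed to be nonsingular initially and after every request.

Procedures are deterministic programs for a real random access machine. A memory cell holds one real number. One operation is an input, an output, a copy, an arithmetic operation, a square root, a rounding to an integer, or a branch on a sign. Each operation accesses $O(1)$ cells, possibly by indirect addressing, and registers count as cells. In the lower bounds, the program may depend on $\mathcal T$, $n$ and $d$, and may contain arbitrary real constants.

### 2.3 The Strahler number

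**Definition 2.3** (*Strahler number and strands*) A leaf has number $1$. A node with two children of the same number $s$ has number $s+1$. Any other node has the largest number among its children. The number of the root is $\sigma$. The edges between nodes of equal number partition $\mathcal T$ into downward paths, called *strands*.

A path from the root meets at most $\sigma$ strands. The last node of a strand of number $s$ is a leaf if $s=1$. Otherwise it has two children of number $s-1$. In particular, $\sigma\le\log(m+1)$.

### 2.4 Main results

**Theorem 2.4** (Upper bound) *There is an update procedure that serves every request in $O(\mathcal C)$ operations in the worst case. It uses $O(mn^2)$ memory and $O(mn^3+m\log m)$ operations for setup.*

**Theorem 2.5** (Lower bound) *Let $n\ge2d\ge4$. For every tree $\mathcal T$ and every update procedure, there are an instance and a sequence of requests that take $\Omega(\mathcal C)$ operations per request on average, setup not counted. The instance has positive definite Hessians and explicit dynamics $P_i=[-I\ \ 0]$, and no matrix changes are requested.*

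**Theorem 2.6** (Lower bound for a known QP) *Let $n\ge2d\ge4$ and $m\ge2$. Suppose that all matrices and a list of at most $n$ possible constraint rows per node are given at setup. Suppose that active set changes only name a listed row and that there are no matrix changes. For every tree $\mathcal T$, a procedure that uses only the addresses $1,\dots,(mn)^\kappa$ needs*

$$\Omega\left(n^2+d^2\left(\sigma+\frac{\log m}{\log(d\log m)}\right)\right)$$

*operations per request in the worst case.*

The constants in Theorems 2.4 and 2.5 are absolute, and the one in Theorem 2.6 depends only on $\kappa$. The last bound is $\Omega(\mathcal C)$ whenever $d\ge(\log m)^\varepsilon$ for a fixed $\varepsilon>0$. Table 1 lists some special cases.

**Table 1** Optimal cost per request in the setting of Definition 2.2, for $n\ge2d\ge4$

| Structure | Cost |
|---|---|
| Horizon, $m\le d^{O(1)}$ | $\Theta(n^2)$ |
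| Horizon, any $m$ | $\Theta(n^2+d^2\log m/\log d)$ |
| $r$ branching stages followed by $N\ge1$ stages without branching | $\Theta(n^2+d^2(r+\log N/\log d))$ |
| Complete binary tree | $\Theta(n^2+d^2\log m)$ |

## 3 A hierarchical factorization

In this section we turn the KKT system into a strictly convex problem and organize its elimination in a shallow hierarchy. We then factorize the block tridiagonal matrices that occur in the hierarchy. Throughout Sects. 3 and 4 we put

$$p:=2d,\qquad B:=\max\{2,\lfloor p^{1/16}\rfloor\},\qquad \omega:=\log 7 .$$

Since $3/16<3-\omega$, we have

$$B\le p,\qquad \log B=\Omega(\log p),\qquad B^3p^\omega=O(p^3). \tag{3}$$

We use the following standard facts; see [12,25] and [4, Chap. 16]. Products, inverses and kernel bases of $p\times p$ matrices can be computed in $O(p^\omega)$ operations and $O(p^2)$ memory. The same bounds hold for extending an independent set to a basis of a given subspace of $\mathbb R^p$.

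### 3.1 Least squares form

A nonsingular KKT matrix allows at most $n$ active rows per node. We pad $(R_i,r_i)$ with zero rows to exactly $n$ rows, and let $D_i$ be the diagonal 0–1 matrix that marks the padding. With auxiliary unknowns $\xi_i\in\mathbb R^d$, we assign to node $i$ the equations

$$
\begin{aligned}
H_iw_i+R_i^T\mu_i+P_i^T\lambda_i+\textstyle\sum_cG_c^T\lambda_c&=-g_i,&\qquad R_iw_i+D_i\mu_i&=r_i,\\
P_iw_i+\xi_i&=h_i,&\qquad \xi_c-G_cw_i&=0 .
\end{aligned}\tag{4}
$$

Here $c$ runs over the children of $i$. At the root, $\lambda_i$ and the third equation are omitted. Eliminating the $\xi_i$ and the padded multipliers gives the KKT system, so (4) is nonsingular.

Put $z_i=(w_i,\mu_i)$ and $y_i=(\lambda_i,\xi_i)\in\mathbb R^p$. The equations of node $i$ read $E_is_i=0$, where $s_i$ collects $z_i$, $y_i$, the $y_c$, and the constant $1$. Define

$$f_i:=\|E_is_i\|^2,\qquad f:=\sum_if_i .$$

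Then $f$ has a positive definite Hessian, and its minimizer solves the KKT system. A *dyadic modification* of a quadratic function adds $\alpha\ell^2$ to it, where $\alpha\in\mathbb R$ and $\ell$ is an affine function of its variables.

**Lemma 3.1** (Reduction to dyadic modifications) *In $O(n^2)$ operations, each change in Definition 2.2 can be converted into at most four dyadic modifications of a single $f_i$. The Hessian of $f$ is positive definite after each of them.*

*Proof* By inspection of (4), the change adds at most two rank one matrices to one matrix $E_i$. For one of them,

$$\|(E+uv^T)s\|^2-\|Es\|^2=\ell_1\ell_2=\tfrac14(\ell_1+\ell_2)^2-\tfrac14(\ell_1-\ell_2)^2,$$

where $\ell_1=v^Ts$ and $\ell_2=2u^TEs+\|u\|^2v^Ts$. We compute all these terms and apply the positive ones first. Every intermediate Hessian then dominates either the initial or the final Hessian. ∎

### 3.2 Elimination hierarchy

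A *unit* receives quadratic functions as inputs. It minimizes their sum $\varphi(u,y)$ over *inner* variables $u$, and passes on the resulting function $\psi(y)$ of the *boundary* variables $y$. We write

$$\varphi(u,y)=\psi(y)+(u-u^*(y))^T\,T\,(u-u^*(y)), \tag{5}$$

where $u^*$ is affine. Call a child of $i$ a *side child* if it is not on the strand of $i$. There are three kinds of units.

1. The *node unit* of $i$ has input $f_i$ and inner variables $z_i$.
2. The *branch unit* of $i$ receives the output of the node unit and the outputs of the strands that begin at side children $c$ of $i$. Its inner variables are the corresponding $y_c$, if there are any. Its boundary variables are $y_i$ and $y_{i'}$, where $i'$ follows $i$ on its strand.
3. A *chain unit* belongs to a segment of a strand with at least two nodes. The segment is divided into consecutive parts, whose outputs are the inputs of the unit. The inner variables are the vectors $y_j$ shared by neighboring parts.

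The output of a segment is that of its chain unit, or that of the branch unit if the segment is a single node. We begin with each whole strand and divide recursively. The missing vector $y_i$ at the root and the missing $y_{i'}$ at the end of a strand are treated as dummies. No function depends on them, and we set them to zero.

Every other variable is inner to exactly one unit and occurs only in functions $f_i$ below that unit. Hence $2T$ in (5) is a Schur complement of a principal submatrix of the Hessian of $f$, and $T$ is positive definite. For a chain unit, $T$ is block tridiagonal with blocks of order $p$.

**Lemma 3.2** (Depth of the hierarchy) *The segments can be divided, in $O(m\log m)$ operations, so that each chain unit has between $2$ and $2B-1$ inputs. The chain units have at most $2m$ inputs in total. The way from the top unit to a node unit contains at most $\sigma$ branch units and at most $\sigma+\log m/\log B$ chain units.*

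*Proof* We use subtree weights, as in [23]. The weight of a node is one plus the number of nodes in the subtrees of its side children. A strand thus has the weight of the subtree at its first node.

Consider a segment of weight $w$. Represent its nodes by consecutive half-open intervals that fill $(0,w]$, with lengths equal to the weights. Each node whose interval contains one of the points $w/B,\dots,(B-1)w/B$ becomes a part of its own. The maximal runs of other nodes form the remaining parts. There are at most $B$ such runs, each of weight at most $w/B$.

This gives between $2$ and $2B-1$ parts. The recursive division of a strand is therefore a tree with fewer than twice as many edges as leaves, which bounds the total number of inputs.

Weights do not increase on the way down. A step from a chain unit to one of its parts either divides the weight by at least $B$ or reaches a single node. The latter happens at most once per strand. This proves the depth bound. Finally, each node lies in at most $1+\log m$ divided segments, so scanning the segments takes $O(m\log m)$ operations. ∎

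### 3.3 Simultaneous diagonalization step

The next lemma is the interval decomposition of a sequence of linear maps. Its existence is a case of Gabriel's theorem [10]. The bases are known as barcode bases; see [13], which also surveys constructions by basis completion. We include a proof because we need the operation count.

**Lemma 3.3** (Barcode bases) *Let $\Phi_1,\dots,\Phi_{b-1}\in\mathbb R^{p\times p}$. In $O(b^2p^\omega)$ operations and $O(bp^2)$ memory, one can compute invertible matrices $X_1,\dots,X_b$ and diagonal 0–1 matrices $J_1,\dots,J_{b-1}$ such that*

$$\Phi_iX_i=X_{i+1}J_i,\qquad 1\le i<b. \tag{6}$$

*Proof* Let $N_{ij}=\ker(\Phi_{j-1}\cdots\Phi_i)$ for $i<j\le b$, and let $N_{ii}=\{0\}$ and $N_{i,b+1}=\mathbb R^p$. These spaces increase with $j$. The *level* of a nonzero vector at position $i$ is the least $j$ for which it lies in $N_{ij}$. A basis is *adapted* at position $i$ if, for every $j$, its vectors of level at most $j$ span $N_{ij}$. Successive basis extensions give an adapted basis $X_1$.

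Suppose that $X_i$ is adapted. Its columns of level $i+1$ span $\ker\Phi_i$. The images of the other columns are therefore independent, and they have the same levels at position $i+1$. Those of level at most $j$ span

$$\Phi_iN_{ij}=\operatorname{im}\Phi_i\cap N_{i+1,j}. \tag{7}$$

We build $X_{i+1}$ in steps $j=i+2,\dots,b+1$. Before step $j$ we have a basis of $N_{i+1,j-1}$ that contains the images of lower level. Append the images of level $j$. The set remains independent: by (7), a combination of these images that lies in $N_{i+1,j-1}$ is also a combination of images of lower level, so it is trivial. Now extend the set to a basis of $N_{i+1,j}$.

The final basis is adapted and contains all nonzero images. Order it so that each image keeps the column index of its preimage. Then (6) holds. Each position requires $O(b)$ products, kernels and extensions, whose storage can be reused at the next position. ∎

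### 3.4 Factorization of the inverse

**Lemma 3.4** (Factorization with diagonal couplings) *Let $T$ be symmetric positive definite and block tridiagonal, with $b$ diagonal blocks of order $p$. In $O(b^2p^\omega)$ operations and $O(bp^2)$ memory, one can compute a representation*

$$T^{-1}=W\,\Pi\,W^T,\qquad W=\operatorname{diag}(W_1,\dots,W_b),\qquad W_i\in\mathbb R^{p\times3p}, \tag{8}$$

*in which $\Pi$ is symmetric and any block column of $\Pi$ can be multiplied by a vector in $O(p^2+bp)$ operations.*

*Proof* We start from the classical product form of $\Gamma:=T^{-1}$, cf. [16]. Define the positive definite matrices

$$S_b=T_{bb},\qquad S_i=T_{ii}-T_{i,i+1}S_{i+1}^{-1}T_{i+1,i},$$

and put $\Phi_i=-S_{i+1}^{-1}T_{i+1,i}$. Backward elimination in block column $j$ of $T\Gamma=I$ gives $\Gamma_{i+1,j}=\Phi_i\Gamma_{ij}$ for $i\ge j$. Each $\Gamma_{jj}$ is found by one block tridiagonal solve in $O(bp^\omega)$ operations.

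Apply Lemma 3.3, and put $Y_j=(X_j^{-1}\Gamma_{jj})^T$. For $i>j$ we obtain

$$\Gamma_{ij}=\Phi_{i-1}\cdots\Phi_j\Gamma_{jj}=X_i\,(J_{i-1}\cdots J_j)\,Y_j^T .$$

Thus (8) holds with $W_i=[X_i\ \ Y_i\ \ I]$ and

$$\Pi_{ii}=\begin{bmatrix}0&0&0\\0&0&0\\0&0&\Gamma_{ii}\end{bmatrix},\qquad
\Pi_{ij}=\Pi_{ji}^T=\begin{bmatrix}0&J_{i-1}\cdots J_j&0\\0&0&0\\0&0&0\end{bmatrix}\quad(i>j).$$

We store $\Pi$ through the $\Gamma_{ii}$ and $J_i$. Multiplying block column $j$ by a vector takes one product with $\Gamma_{jj}$. Moving outward from $j$, each further block takes one product with a diagonal matrix. ∎

## 4 Update procedures

In this section we show that a chain unit can process a dyadic modification in $O(p^2)$ operations, although it may hold $\Theta(Bp^2)$ numbers. Theorem 2.4 then follows from the depth bound.

### 4.1 Passing a modification through a unit

The following identities are the Sherman–Morrison formula and its familiar consequence for Schur complements, cf. [6,17]. A bar denotes a quantity after the modification.

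**Lemma 4.1** (Propagation) *Add $\alpha\ell^2$ to the function $\varphi$ in (5), where $\ell(u,y)=a^Tu+\ell_0(y)$ and $T+\alpha aa^T$ is positive definite. Put*

$$t=T^{-1}a,\qquad \hat\alpha=\frac{\alpha}{1+\alpha a^Tt},\qquad\hat\ell(y)=\ell(u^*(y),y).$$

*Then*

$$\overline T^{-1}=T^{-1}-\hat\alpha\,tt^T,\qquad\overline u^*=u^*-\hat\alpha\,t\,\hat\ell,\qquad\overline\psi=\psi+\hat\alpha\,\hat\ell^{\,2}. \tag{9}$$

*Proof* The denominator equals $\det\overline T/\det T>0$. The first identity is the Sherman–Morrison formula. With $\delta=u-u^*(y)$, the modified function is $\psi+\delta^TT\delta+\alpha(\hat\ell+a^T\delta)^2$. Its minimizer solves $\overline T\delta=-\alpha\hat\ell a$, so $\delta=-\hat\alpha\hat\ell t$. Substituting this value gives $\overline\psi$. ∎

A dyadic modification of an input thus causes a single dyadic modification of the output. Node units and branch units store $T^{-1}$ and $u^*$ explicitly. They carry out (9), and evaluate $u^*$, in $O(n^2)$ and $O(p^2)$ operations, respectively.

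### 4.2 Modifying a chain unit

Let $k=\lceil p/B\rceil$, and consider a chain unit with $b<2B$ inner blocks. We initialize it by computing (8) and the current minimizer map, denoted by $u_0^*$. By (3), this takes

$$O(B^2p^\omega)=O(p^3/B)=O(kp^2) \tag{10}$$

operations.

**Lemma 4.2** (Delayed modifications) *After initialization, a chain unit can process $2k$ successive dyadic modifications of its inputs in $O(p^2)$ operations each. At any of these times, it can evaluate one block of $u^*(y)$ in $O(p^2)$ operations. It uses $O(bp^2)$ memory.*

*Proof* Before modification $s$, we hold the representation

$$T^{-1}=W\Big(\Pi-\sum_{r<s}\hat\alpha_r\gamma_r\gamma_r^T\Big)W^T,\qquad
u^*(y)=u_0^*(y)-W\sum_{r<s}\hat\alpha_r\gamma_r\hat\ell_r(y), \tag{11}$$

with vectors $\gamma_r\in\mathbb R^{3bp}$. Modification $s$ concerns one input, so its vector $a$ has at most two nonzero blocks. The same holds for $\hat a=W^Ta$, which costs $O(p^2)$ operations. With $\eta_r=\gamma_r^T\hat a$, we compute

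$$
\gamma_s=\Pi\hat a-\sum_{r<s}\hat\alpha_r\eta_r\gamma_r,\qquad
\hat\alpha_s=\frac{\alpha}{1+\alpha\,\hat a^T\gamma_s},\qquad
\hat\ell_s=a^Tu_0^*+\ell_0-\sum_{r<s}\hat\alpha_r\eta_r\hat\ell_r .
$$

By (11), $W\gamma_s=T^{-1}a$ and $\hat\ell_s(y)=\ell(u^*(y),y)$. Lemma 4.1 shows that (11) holds with $s+1$ in place of $s$, and that the output changes by $\hat\alpha_s\hat\ell_s^{\,2}$. The vector $W\gamma_s$ is never formed.

By Lemma 3.4, the cost is $O(p^2+sbp)$. This is $O(p^2)$ because $sb\le4kB\le8p$. Evaluating block $j$ of the second formula in (11) needs only block $j$ of $u_0^*$, of $W$ and of each $\gamma_r$, together with the scalars $\hat\ell_r(y)$. This takes $O(p^2+sp)$ operations. The vectors $\gamma_r$ and the functions $\hat\ell_r$ occupy $O(kbp)=O(bp^2)$ cells. ∎

### 4.3 Renewing a chain unit

The representation (11) must be renewed from time to time. Global rebuilding [18] spreads this work evenly.

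**Lemma 4.3** (Worst-case bound) *The bounds of Lemma 4.2 can be maintained for any number of modifications.*

*Proof* Group the modifications received by the unit into phases of length $k$. Besides the active representation, keep an explicit copy of the inputs and a list of the modifications not yet applied to this copy.

During each phase we prepare a new representation. We first bring the copy to its state at the start of the phase, which takes at most $k$ modifications. We then initialize from the copy. By (10), these two tasks cost $O(kp^2)$ operations. We spread them evenly over the first $\lceil k/2\rceil$ modifications of the phase.

From modification $\lceil k/2\rceil$ on, each arrival is followed by the transfer of up to two waiting modifications of the current phase to the new representation. At the end of the phase the new representation is up to date, and it becomes the active one. It contains $k$ terms at that time and $2k$ terms when it is discarded. ∎

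### 4.4 Computational effort and applicability

*Proof of Theorem 2.4* Build the hierarchy of Lemma 3.2, and initialize the units and their outputs from the bottom up. The node and branch units cost $O(mn^3)$ operations in total. The chain units cost $\sum O(b^2p^\omega)=O(mBp^\omega)=O(mp^3)$. The memory is $O(mn^2)+\sum O(bp^2)=O(mn^2)$.

A change is converted by Lemma 3.1. Each resulting modification is passed from the node unit to the top. A query follows the same way downward. Given the boundary values of a unit, we evaluate the inner variables that the next unit needs. In a chain unit these are at most two blocks. The node unit finally returns $z_i$, and $\lambda_i$ is among its boundary values.

Both directions meet one node unit and at most $2\sigma+\log m/\log B$ other units. By Lemmas 4.1 and 4.3 and by (3), the cost is $O(\mathcal C)$. ∎

The construction needs no convexity of (2) and no invertibility of its individual blocks. It applies to any linear system of full column rank with the node structure $E_is_i=0$, including block tridiagonal systems. Evaluating every unit once gives the whole solution in $O(mn^2)$ operations. With $B=2$ and ordinary matrix multiplication, the construction gives the known bound $O(n^2+d^2\log m)$.

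## 5 Lower bounds

In this section we count the memory cells that a procedure must read. We assume $n\ge2d\ge4$ and put $e=\lfloor d/2\rfloor\ge d/3$. The basic observation is that a procedure which applies a matrix to a vector it has not seen before must read enough cells to determine the matrix. A request with $O(e)$ inputs and outputs can therefore force $e^2$ reads. Counting independent parameters in this way is classical, cf. [4,8]. The task is to add such counts over many time scales.

### 5.1 Gradients of memory cells

Consider a fixed sequence of request types and nodes. Let the initial data and the data of the requests be rational functions of parameters that range over an open semialgebraic set.

The *trace* of a run records the instructions executed, the addresses used, the outcomes of branches and roundings, and which square roots have argument zero. There are countably many traces. The parameters with a given trace form a semialgebraic set, whose boundary has measure zero. Almost every parameter value is therefore *regular*, in the sense that the trace is constant near it.

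Near a regular value, the run is a fixed straight-line program in which roundings and vanishing square roots can be replaced by constants. All computed numbers are then analytic functions of the parameters. All gradients below are taken at a regular value.

**Lemma 5.1** (Reads determine sensitivities) *Let $I$ be an interval of consecutive requests. Let $\theta$ and $v$ be disjoint groups of parameters, such that $\theta$ does not occur in the data of $I$ and $v$ does not occur in any earlier data. Let $V$ be the span of the $\theta$-gradients of the numbers that $I$ reads from cells last written before $I$. Then, for every number $\zeta$ returned during $I$ and every component $v_l$,*

$$\nabla_\theta\frac{\partial\zeta}{\partial v_l}\in V .$$

*Proof* Fix all other parameters, and let $\rho$ be the vector of the numbers in question. It does not depend on $v$. The straight-line program of $I$ gives $\zeta=F(\rho(\theta),v)$, with $F$ analytic near the point considered. Hence

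$$\nabla_\theta\frac{\partial\zeta}{\partial v_l}=\sum_j\frac{\partial^2F}{\partial\rho_j\,\partial v_l}\,\nabla_\theta\rho_j .\qquad∎$$

**Lemma 5.2** (One node) *There are an instance, a right-hand side change and a query such that the two requests together read at least $n(n+1)/2$ cells.*

*Proof* Take $G_i=0$, $P_i=[-I\ \ 0]$ and no point constraints. Let the root have a positive definite Hessian $H$, and let all other Hessians be $I$. Let $\theta$ be the upper triangle of $H^{-1}$. Replace the gradient at the root by $v$ and query the root. The answer is $-H^{-1}v$, so $V$ contains all coordinate vectors of $\theta$. ∎

### 5.2 Two model problems

Both model problems have $H_i=I$, $g_i=0$, $h_i=0$ and explicit dynamics. We use two state components $x_i^\downarrow,x_i^\uparrow\in\mathbb R^e$ and two control components $q_i',q_i''\in\mathbb R^e$. If $d$ is odd, the dynamics set the remaining state to zero, and we omit it from the notation. Unused controls are free. The first and second child of $i$ are $c$ and $c'$.

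**Table 2** Constraints of the model problems, with $x_i=(x_i^\downarrow,x_i^\uparrow)$

| Node $i$ | Sum problem | Product problem |
|---|---|---|
| two children | $x_c=(x_i^\downarrow,q_i'')$, $\ x_{c'}=(q_i',x_i^\uparrow-q_i'')$, $\ q_i'=x_i^\downarrow+C_iq_i''$ | $x_c=(q_i',q_i'')$, $\ x_{c'}=(q_i'',x_i^\uparrow)$ |
| one child | $x_c=x_i$ | $x_c=(q_i',x_i^\uparrow)$ |
| leaf | $x_i^\uparrow=u_i$ | $x_i^\uparrow=q_i'$ |
| root, in addition | $x_i^\downarrow=0$ | $x_i^\downarrow=v$ |
| every node, in addition | none | $q_i'=A_ix_i^\downarrow$ |

The equations for $x_c$ and $x_{c'}$ are the dynamics. The others are point constraints, with matrices $C_i,A_i\in\mathbb R^{e\times e}$ and right-hand sides $u_i,v\in\mathbb R^e$.

In the sum problem, $x_i^\uparrow$ is the sum of the $u_j$ over the leaves $j$ below $i$. Moreover, $x_c^\downarrow=x_i^\downarrow$ and $x_{c'}^\downarrow=x_i^\downarrow+C_ix_c^\uparrow$. Write $j\wedge l$ for the lowest common ancestor of $j$ and $l$. At a leaf $l$ we obtain

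$$x_l^\downarrow=\sum_{\text{leaves }j\text{ left of }l}C_{j\wedge l}\,u_j . \tag{12}$$

In the product problem, the vector $v$ travels around the tree in depth-first order and is multiplied by $A_i$ on its first visit to $i$. Number the nodes $0,\dots,m-1$ in the order of first visits. Then

$$q_j'=\Psi_jv,\qquad\Psi_j:=A_jA_{j-1}\cdots A_0 . \tag{13}$$

A *probe* at $j$ consists of two requests: replace $v$ by a new parameter vector, and query node $j$.

The same substitutions solve the constraints of both problems for arbitrary right-hand sides. The constraint rows are therefore linearly independent. Since $H_i=I$, the KKT matrix is nonsingular, and it remains so when rows are deleted.

### 5.3 The cost of branching

The next argument uses the fact that the reads made during any time interval of a given length must determine the same set of matrices. Summing over the lengths resembles the entropy argument for priority encoding in [1].

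**Lemma 5.3** (Branching) *For the sum problem with suitable fixed matrices, some sequence of right-hand side changes and queries takes at least $(\sigma-1)e^2/4$ reads per request on average.*

*Proof* Let $h=\sigma-1\ge1$. We define a node $i(s)$ for each binary string $s$ of length at most $h$. For the empty string it is the last node of the root's strand. The nodes $i(s0)$ and $i(s1)$ are the last nodes of the strands of the first and second child of $i(s)$. For $|s|=h$, the node $i(s)$ is a leaf.

Let $\theta$ consist of the matrices $C_{i(s)}$ with $|s|<h$. All other $C_i$ are zero, and initially all $u_i$ are zero. Let $Z_k$ be the span of the coordinate vectors of the $C_{i(s)}$ with $|s|<k$. Then $\dim Z_k=(2^k-1)e^2$.

There are rounds $t=0,\dots,2^h-1$. Round $t$ visits the leaf whose string is the binary expansion of $t$, least significant digit first. It sets $u$ at this leaf to a new parameter vector $v_t$ and then queries the leaf.

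A *$k$-block* is an interval of $2^k$ rounds that starts at a multiple of $2^k$. For a block $I$, let $V_I$ be the span of the $\theta$-gradients of all numbers read during $I$. We claim that $V_I\supseteq Z_k$ for every $k$-block.

Indeed, let $|s|<k$. The block contains a round $t$ whose string begins with $s0$, and the later round $t'=t+2^{|s|}$, whose string begins with $s1$. By (12), the derivative with respect to $v_t$ of the vector $x^\downarrow$ returned in round $t'$ is $C_{i(s)}$. Lemma 5.1 gives the claim.

If $I'$ and $I''$ are the halves of a $k$-block $I$, then $V_I=V_{I'}+V_{I''}$, and both summands contain $Z_{k-1}$. Therefore

$$\dim V_{I'}+\dim V_{I''}\ge\dim V_I+(2^{k-1}-1)e^2 .$$

Let $F_k$ be the sum of $\dim V_I$ over the $2^{h-k}$ $k$-blocks. We have $F_{k-1}\ge F_k+(2^{h-1}-2^{h-k})e^2$ and $F_h\ge(2^h-1)e^2$. Adding these inequalities gives

$$F_0\ge(2^h-1)e^2+\sum_{k=1}^h(2^{h-1}-2^{h-k})e^2=h\,2^{h-1}e^2 .$$

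The number of reads is at least $F_0$, and there are $2^{h+1}$ requests. ∎

### 5.4 The cost of length

We now combine Lemma 5.1 with the information transfer method and the digit reversal order of [20].

**Lemma 5.4** (Length) *For the product problem on any tree, some sequence of active set changes and probes takes at least $\frac3{40}e^2\lfloor\log m/\log 4e\rfloor$ reads per request on average.*

*Proof* Put $\beta=4e$, $h=\lfloor\log m/\log\beta\rfloor$ and $M=\beta^h$, and assume $h\ge1$. Let $\operatorname{rev}$ reverse the $h$ digits of a number in base $\beta$. Initially $A_j=I$ for all $j$.

There are rounds $t=0,\dots,M-1$. Round $t$ first replaces $A_{\operatorname{rev}(t)}$ by a new invertible parameter matrix, by deleting $e$ rows and adding $e$ rows. It then probes the nodes

$$\operatorname{rev}\big((t\beta+l)\bmod M\big),\qquad l=0,\dots,\beta-1 .$$

No matrix is replaced twice. The total number of requests is $M(2e+2\beta)=\frac52M\beta$.

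Choose $L\in\{1,\beta,\dots,\beta^{h-1}\}$, a multiple $t_0<M$ of $\beta L$, and a digit $a\in\{1,\dots,\beta-1\}$. Consider the intervals of rounds

$$I^-=[t_0,\,t_0+aL),\qquad I=[t_0+aL,\,t_0+(a+1)L).$$

Put $\Delta=M/(\beta L)$. By digit reversal, the $aL$ nodes modified during $I^-$ lie in one residue class modulo $\Delta$. The nodes probed during $I$ form a complete residue class modulo $\Delta$ in $[0,M)$.

Apply Lemma 5.1 to $I$, with $\theta$ consisting of the matrices introduced during $I^-$. Let $\delta\theta\ne0$ be orthogonal to $V$. By (13), the derivative in direction $\delta\theta$ of every matrix $\Psi_j$ probed during $I$ is zero.

Let $j$ be the first node with $\delta A_j\neq0$. Suppose that $j<M-\Delta$. Then $[j,j+\Delta)$ contains a probed node $j'$, and $j$ is its only node modified during $I^-$. At the time of that probe,

$$\delta\Psi_{j'}=A_{j'}\cdots A_{j+1}\,\delta A_j\,A_{j-1}\cdots A_0\neq0,$$

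because all the other factors are invertible. This is a contradiction. Hence $\delta\theta$ is supported in $[M-\Delta,M)$, which contains at most one node modified during $I^-$. It follows that

$$\dim V\ge(aL-1)e^2 .$$

Cells last written before $I^-$ have zero $\theta$-gradient. So $I$ reads at least $(aL-1)e^2$ cells last written during $I^-$.

A read in round $t$ of a cell last written in round $t'$ is counted for at most one triple $(L,t_0,a)$. Indeed, $L$ is fixed by the highest digit in which $t$ and $t'$ differ, and $t$ then fixes $t_0$ and $a$. Since $\beta\ge4$,

$$\sum_{a=1}^{\beta-1}(aL-1)\ge\tfrac12L(\beta-1)(\beta-2)\ge\tfrac3{16}L\beta^2 .$$

There are $M/(\beta L)$ choices of $t_0$ for each of the $h$ choices of $L$. The total number of reads is thus at least $\frac3{16}hM\beta e^2$. ∎

*Proof of Theorem 2.5* Take the largest of the bounds in Lemmas 5.2–5.4, and use $e\ge d/3$ and $4e\le2d$. The term $n^2$ absorbs the loss of $O(d^2)$ caused by the rounding and by having $\sigma-1$ in place of $\sigma$. ∎

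The same reasoning gives the cost of returning the whole solution. Let $\theta$ consist of all the $A_j$, change $v$, and query every node. The first nonzero $\delta A_j$ gives $\delta\Psi_j\ne0$, so at least $me^2$ cells are read. The bound $O(mn^2)$ of [14] is thus optimal for this task when $2d\le n=O(d)$.

### 5.5 Constraints known in advance

If all rows are known at setup, useful matrix products may have been stored beforehand. We must show that the procedure cannot have stored enough of them. We use the epochs of Fredman and Saks [9], together with an encoding argument over many alternative queries, as in [15].

**Lemma 5.5** (Known rows) *In the setting of Theorem 2.6, suppose that a procedure uses the addresses $1,\dots,S$ and makes at most $\tau\ge1$ reads and at most $\tau$ writes per request. Put*

$$\Lambda=\lceil\log((S+1)(me^2+1))\rceil,\qquad k=32\tau\Lambda,\qquad\beta=32\tau k,\qquad h=\left\lfloor\frac{\log m}{3\log\beta}\right\rfloor .$$

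*Then $\tau\ge he^2/16$.*

*Proof* We may assume that $\tau$ is an integer and that $h\ge1$.

*The requests.* Take the product problem, and list at node $j$ the rows of both $q_j'=x_j^\downarrow$ and $q_j'=\Theta_jx_j^\downarrow$. With the root and leaf constraints, a node has at most $4e\le n$ listed rows. The parameter $\theta\in\mathbb R^{me^2}$ consists of the invertible matrices $\Theta_j$. Initially the first group of rows is active. *Switching on* node $j$ exchanges it for the second group, using $2e$ requests.

Let $M=hk\beta^h\le\beta^{3h}\le m$. There are epochs $l=h,h-1,\dots,1$, in this order. Epoch $l$ has $k\beta^l$ *candidates*, namely the nodes in $[0,M)$ that are congruent to $l-1$ modulo $\Delta_l:=h\beta^{h-l}$. Candidates of different epochs differ modulo $h$. One bit per candidate decides whether it is switched on during its epoch.

After the last epoch, one node of $[0,M)$ is probed. This describes finitely many runs, and we fix a parameter value that is regular for all of them.

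*What the probes determine.* Fix all bits, an epoch $l$, and an offset $o\in\{0,\dots,k\Delta_l-1\}$. Put $Q=\beta^l$. Consider the $Q$ alternative final probes at

$$j_i=o+ik\Delta_l,\qquad 0\le i<Q .$$

All of them start from the same memory contents. Among the cells they read, let $V_{\rm old}$ be the span of the gradients of those last written before epoch $l$. Let $V_{\rm new}$ be the corresponding span for those last written during epochs $l,\dots,1$.

Each *window* $(j_{i-1},j_i]$, $1\le i<Q$, contains exactly $k$ candidates of epoch $l$. Let $U_i$ be the span of the gradients of the entries of $\Psi_{j_i}\Psi_{j_{i-1}}^{-1}$. This matrix is the product of the switched-on $\Theta_j$ in the window. Lemma 5.1 and the chain rule give

$$U:=U_1\oplus\dots\oplus U_{Q-1}\subseteq V_{\rm old}+V_{\rm new}. \tag{14}$$

If no node of window $i$ is switched on, then $U_i=0$. Otherwise, the derivative of the product with respect to any one factor is a linear isomorphism. In that case $\dim U_i=e^2$, and every nonzero element of $U_i$ has a nonzero $\Theta_j$-component exactly at the switched-on nodes $j$ of the window.

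*Old cells rarely suffice.* Call $(l,o)$ *deficient* if $\dim V_{\rm new}<(Q-1)e^2/2$. Suppose that this holds. By (14), $U'=U\cap V_{\rm old}$ has codimension less than $(Q-1)e^2/2$ in $U$. Call window $i$ *hidden* if $U_i\ne0$ and the projection of $U'$ to $U_i$ is zero. Fewer than $(Q-1)/2$ windows are hidden.

A real vector space is not a finite union of proper subspaces. So some $u\in U'$ has a nonzero projection to every nonzero $U_i$ whose window is not hidden. The zero pattern of $u$ reveals the bits of all windows that are not hidden.

Given the bits of the earlier epochs, the $kQ$ bits of epoch $l$ can therefore be recovered from the following data, where $r=2\tau Q$.

1. The offset and the set of hidden windows. There are at most $m2^Q$ possibilities.
2. The addresses of the at most $r$ cells that define $V_{\rm old}$. There are at most $(S+1)^r$ possibilities. The earlier bits determine the gradients of these cells, and hence $V_{\rm old}$.
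3. The zero pattern of $u\in V_{\rm old}$. There are at most $(me^2+1)^r$ possibilities. To see this, restrict the $me^2$ coordinate functionals to $V_{\rm old}$ and choose a maximal independent subset of those that vanish at $u$. It has at most $r$ elements, and a coordinate of $u$ vanishes exactly when its functional lies in their span.
4. The bits in hidden windows or outside all windows. There are at most $k(Q+1)/2\le3kQ/4$ such bits.

The logarithm of the number of possible descriptions is at most

$$\Lambda+Q+2\tau Q\Lambda+\tfrac34kQ\le4\tau\Lambda Q+\tfrac34kQ=\tfrac78kQ .$$

The recovery does not use the bits of later epochs. For uniformly random bits, epoch $l$ thus has a deficient offset with probability at most $2^{-k\beta^l/8}$. These probabilities sum to less than one. We fix bits for which no pair $(l,o)$ is deficient.

*Counting reads.* For every $(l,o)$ we now have $\dim V_{\rm new}\ge Qe^2/4$. The epochs after epoch $l$ write at most

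$$2e\tau k\sum_{i=1}^{l-1}\beta^i\le\frac{4e\tau kQ}{\beta}\le\frac{Qe^2}8$$

cells. Hence the $Q$ probes read at least $Qe^2/8$ cells last written during epoch $l$.

As $o$ varies, these sets of probes partition $[0,M)$. Summing over $o$ and $l$, the $M$ possible probes make at least $hMe^2/8$ reads in total. Each makes at most $2\tau$ reads. ∎

*Proof of Theorem 2.6* Lemmas 5.2 and 5.3 use only right-hand side changes and queries, so they give $\Omega(n^2+d^2\sigma)$ in this setting too. Let $\tau$ be the largest number of reads or writes in a request. If $n\ge d\log m$ or $\tau\ge d^2\log m$, the remaining term is already covered. Otherwise $\Lambda=O(\log(md))$ in Lemma 5.5, and so $\log\beta=O(\log(d\log m))$. That lemma gives the remaining term, with the rounding again absorbed by $n^2$. ∎

## 6 Summary and outlook

We have determined the cost of local changes and local queries for KKT systems of optimal control. In exact arithmetic and for $n\ge2d\ge4$, it is $\Theta(n^2+d^2(\sigma+\log m/\log d))$ on every tree with at most two children per node. Each level of full binary branching costs $\Theta(d^2)$ operations. The same amount pays for lengthening a horizon by a factor $d$.

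Several questions remain. If the rows are known in advance, the bounds of Theorems 2.4 and 2.6 can differ by a factor of up to $O(\log\log m)$ for very small $d$. The lower bounds do not cover problems with few controls and many states. On the numerical side, the least squares form squares the condition number of (4), barcode bases need exact rank decisions, and the gain over binary elimination is asymptotic in $d$. It is open whether a backward stable procedure attains (1).
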